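# Sharp Worst-Case Reconstruction Risk for Trigonometric Polynomial Models under Bounded Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a bounded perturbation of an equidistant grid can increase the reconstruction risk of a trigonometric polynomial. Suppose that $m$ samples are used to fit $N$ consecutive frequencies, and that each node moves within an interval of length $\tau/m$. For $m=N$ and $\tau\le1/3$, we prove that the risk is at most $\sec^2(\pi\tau/2)$ times the equidistant risk. Equality holds exactly when $m$ is even and the nodes are moved alternately to the two ends of their intervals. For odd $m=N$ and $\tau\le1/4$, we also identify all worst perturbations. For $m\ne N$ and $\tau\le 1/3$, we obtain upper bounds whose noise term is asymptotically sharp as $m/N\to1$. An explicit example shows that the constant $\sec^2(\pi\tau/2)$ fails for every $\tau\in(2/3,1)$. The range $1/3<\tau\le2/3$ remains open.

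**Keywords:** Trigonometric Polynomials, Jittered Sampling, Reconstruction Risk, Sharp Constants

## 1 Introduction

Samples that are meant to be equidistant are often taken at slightly displaced positions. When the positions are known, least squares still recovers a trigonometric polynomial, but it amplifies the noise. Xu and Shen [1] recently bounded the resulting risk for very small displacements, and asked for better upper bounds near the interpolation threshold. In this paper, we find the best possible bound at that threshold for displacements of up to one sixth of the grid spacing in either direction.

### 1.1 Sampling Model

Let $\Gamma$ be a set of $N$ consecutive integers, and let $m\ge2$. We consider the nodes

$$
t_l=\frac{l-1}{m}+\delta_l,\qquad \delta_l\in[0,T],\qquad l=1,\dots,m,
$$

and put

$$
\tau=mT\in(0,1),\qquad \theta=\pi\tau .
$$

The sampling matrix has entries $A_{l,k}=e^{2\pi\mathrm ikt_l}$, $k\in\Gamma$. The nodes are distinct, so $\mathbf A$ has rank $r=\min\{m,N\}$. Its singular values do not change when $\Gamma$ is translated. We allow both parities of $N$, whereas [1] takes $N$ odd.

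We observe $\mathbf y=\mathbf A\mathbf x+\mathbf e$ and use the estimator $\hat{\mathbf x}=\mathbf A^\dagger\mathbf y$. Here $\mathbb E[\mathbf x\mathbf x^*]=\mathbf I_N$, and the noise is centered, independent of $\mathbf x$, and has covariance $(\epsilon^2/m)\mathbf I_m$. For fixed nodes, the spectral representation in [1, Theorem 1] reads

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2=\frac{\epsilon^2}{m}\,\Phi_{m,N}(\boldsymbol\delta)+(N-m)_+,
\qquad
\Phi_{m,N}(\boldsymbol\delta)=\sum_{i=1}^r\frac1{\sigma_i^2(\mathbf A)} .
\tag{1}
$$

### 1.2 Problem Set-up

For equidistant nodes, $\Phi_{m,m}=1$. For $m\ge N$, it is shown in [1, Section 2.2] that

$$
\Phi_{m,N}\le\frac{N}{m\,(1-2\pi N^{3/2}T-\pi^2N^3T^2)}
\qquad\text{if } T<\frac{\sqrt2-1}{\pi N^{3/2}},
\tag{2}
$$

and there is a similar estimate for $m<N$. At $m=N$, the admissible width $\tau$ in (2) tends to zero like $N^{-1/2}$.

The limit of any improvement of (2) is the quantity

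$$
W_{m,N}(\tau)=\max_{\boldsymbol\delta\in[0,T]^m}\Phi_{m,N}(\boldsymbol\delta).
$$

Our aim is to compute it and to find the perturbations that attain it.

### 1.3 Contribution

We prove that

$$
W_{m,m}(\tau)=\sec^2\frac{\pi\tau}{2}\qquad\text{for even } m \text{ and } 0<\tau\le\tfrac13,
$$

and that the two alternating perturbations are the only maximizers. In the same range, the maximum for odd $m$ is smaller by a term of order $\tau^2/m$. For odd $m$ and $\tau\le1/4$, the maximizers alternate with exactly one interruption. We then treat rectangular matrices, and show by example that the formula cannot be extended past $\tau=2/3$.

The proof has two steps. First, $\Phi_{m,m}$ is strictly convex in each node separately, so every maximizer uses only the displacements $0$ and $T$. Second, for such perturbations, the arithmetic and geometric means of an associated spectrum are exact quadratic forms in the pattern of displacements. These two means control the harmonic mean, and hence the risk, with no loss at the alternating pattern.

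### 1.4 Related Work

Kadec's $1/4$ theorem [2] has finite versions due to Marzo and Seip [3] and, with explicit constants, to Yu and Townsend [4]. They bound the extreme singular values for $\tau<1/2$. Chen, Lin and Zhang [5] determine the worst smallest singular value for $1/2\le\tau<1$ up to a logarithmic factor. Estimates of the extreme singular values give upper bounds for $W_{m,m}$, but not its value; see Section 3. Noise amplification for periodic nonuniform sampling was studied by Seidner and Feder [6], and random jitter by Nordio, Chiasserini and Viterbo [7].

The closest work is that of Vellucci and Samad [8] on two-level perturbations of the integers. They give the block form of the Gram operator, which we use below. They also compute the spectrum of the alternating pattern, from which its risk follows at once. Their extremal problem concerns the smallest eigenvalue, for which long blocks of equal displacements can be much worse than alternation. We know of no earlier determination of the maximum of the risk.

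Two general ideas in our proof are classical. Minimizing a translation-invariant quadratic form in signs through its Fourier symbol is the Luttinger–Tisza method [9]. Bounding the trace of an inverse by computable spectral sums is in the spirit of Bai and Golub [10].

### 1.5 Notation and Organization

We write $\Phi=\Phi_{m,m}$. Let $\mathbf V$ be the square sampling matrix with the centered frequencies $-\frac{m-1}2,\dots,\frac{m-1}2$, which are half-integers when $m$ is even. Put $\mathbf G=\mathbf V\mathbf V^*/m$. Then

$$
G_{jl}=\frac{\sin\pi m(t_j-t_l)}{m\sin\pi(t_j-t_l)},\qquad G_{jj}=1,\qquad \Phi=\frac1m\operatorname{tr}\mathbf G^{-1}.
$$

Indices of nodes are read modulo $m$.

Section 2 states the results, Section 3 compares them with earlier bounds, and Section 4 concludes. The theorems are proved in Appendix A, and the propositions and corollaries in Appendix B.

## 2 Non-asymptotic Analysis

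We use the following form of Kadec's theorem. It is [4, Corollary 2.2] for odd $m$, and is recorded for all $m$ in [5, Remark 2.8]. To apply these statements, translate all nodes by $-T/2$.

**Lemma 1.** *Let $\tau<1/2$ and $\rho=1-\cos\frac\theta2+\sin\frac\theta2$. All eigenvalues of $\mathbf G$ lie in $[(1-\rho)^2,(1+\rho)^2]$. In particular, $\lambda_{\min}(\mathbf G)\ge1-\sin\theta$.*

### 2.1 Two-level perturbations

**Proposition 1.** *If $\tau\le1/3$, then $\partial^2\Phi/\partial\delta_j^2>0$ on $[0,T]^m$ for every $j$. Consequently, every maximizer of $\Phi$ belongs to $\{0,T\}^m$.*

We describe a point of $\{0,T\}^m$ by signs $s_l=\pm1$, where $\delta_l=T(1+s_l)/2$. A *defect* is an index $l$ with $s_l=s_{l+1}$. Let $\nu(\mathbf s)$ be the number of defects. The number of sign changes around the circle is even, so $\nu(\mathbf s)\equiv m\pmod2$. We call $\mathbf s$ *alternating* if $\nu(\mathbf s)=0$.

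For $p=0,\dots,m-1$ and a function $g$ on $[0,1]$, define

$$
\mu_p=\Big|\frac1m\sum_{l=1}^ms_le^{-2\pi\mathrm ipl/m}\Big|^2,\qquad
v_p=\Big|1-\frac{2p}m\Big|,\qquad
\langle g\rangle=\sum_{p=0}^{m-1}\mu_p\,g(v_p).
$$

Parseval's identity gives $\sum_p\mu_p=1$ and

$$
\frac1m\sum_ls_ls_{l+d}=\sum_p\mu_p\cos\frac{2\pi pd}{m}.
\tag{3}
$$

Taking $d=1$ gives $\nu(\mathbf s)/m=\langle\sin^2(\pi v/2)\rangle$. Since $v\le\sin(\pi v/2)\le\pi v/2$ on $[0,1]$, we obtain

$$
\frac4{\pi^2}\,\frac{\nu(\mathbf s)}m\le\langle v^2\rangle\le\frac{\nu(\mathbf s)}m .
\tag{4}
$$

The next proposition gives the two exact identities behind our results. Set

$$
g_1(v)=\frac{\cos\theta\cos\theta v+v\sin\theta\sin\theta v-\cos\theta}{1+\cos\theta},
\qquad
g_2(v)=\int_0^\theta\frac{1-\cos\varphi v}{\sin\varphi}\,\mathrm d\varphi .
$$

**Proposition 2.** *Let $0<\tau<1$ and $\boldsymbol\delta\in\{0,T\}^m$. The spectrum of $\mathbf K=\mathbf G-\mathbf I$ is symmetric about zero. The eigenvalues $u_1,\dots,u_m$ of $\sec^2(\theta/2)(\mathbf I-\mathbf K^2)$ are positive, and*

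$$
\Phi=\sec^2\frac\theta2\cdot\frac1m\sum_i\frac1{u_i},\qquad
\frac1m\sum_iu_i=1+\langle g_1\rangle,\qquad
\frac1m\sum_i\log u_i=\langle g_2\rangle .
\tag{5}
$$

It follows that the relative deficit

$$
\Delta(\mathbf s)=1-\cos^2(\theta/2)\,\Phi
$$

is comparable to a single quadratic form.

**Proposition 3.** *For every sign pattern $\mathbf s$,*

$$
\begin{aligned}
0.015\,\theta^2\langle v^2\rangle&\le\Delta(\mathbf s)\le0.4\,\theta^2\langle v^2\rangle &&\text{if }\tau\le1/3,\\
0.17\,\theta^2\langle v^2\rangle&\le\Delta(\mathbf s)\le0.325\,\theta^2\langle v^2\rangle &&\text{if }\tau\le1/4 .
\end{aligned}
$$

### 2.2 The interpolation threshold $m=N$

**Theorem 4.** *Let $0<\tau\le1/3$. For every $\boldsymbol\delta\in[0,T]^m$,*

$$
\Phi_{m,m}(\boldsymbol\delta)\le\sec^2\frac{\pi\tau}2 .
$$

*Equality holds if and only if $m$ is even and $\boldsymbol\delta$ equals $(0,T,\dots,0,T)$ or $(T,0,\dots,T,0)$. If $m$ is odd, then*

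$$
\Big(1-\frac{0.4\,\theta^2}m\Big)\sec^2\frac\theta2\le W_{m,m}(\tau)\le\Big(1-\frac{0.006\,\theta^2}m\Big)\sec^2\frac\theta2 .
$$

An odd cycle cannot alternate. On a shorter range of $\tau$, we show that the worst perturbation comes as close to alternation as possible.

**Theorem 5.** *Let $m\ge3$ be odd and $0<\tau\le1/4$. The maximizers of $\Phi_{m,m}$ on $[0,T]^m$ are exactly the two-level perturbations with one defect.*

### 2.3 The case $m\ne N$

**Theorem 6.** *Let $0<\tau\le1/3$. For all $m\ge2$ and $N\ge1$,*

$$
\sec^2\frac\theta2-\frac{1+8|m-N|}m\le W_{m,N}(\tau)\le\sec^2\frac\theta2\cdot
\begin{cases}N/m,&m\ge N,\\[2pt] 1/\lfloor N/m\rfloor,&m<N.\end{cases}
$$

*In particular, $W_{m,N}(\tau)\to\sec^2(\theta/2)$ whenever $m\to\infty$ and $m/N\to1$.*

**Corollary 1.** *Let $T\le1/(3m)$. Let $\boldsymbol\delta$ have any distribution on $[0,T]^m$, and be independent of $(\mathbf x,\mathbf e)$. Then*

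$$
\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le
\begin{cases}
\dfrac{N\epsilon^2}{m^2}\sec^2\dfrac{\pi mT}2,&m\ge N,\\[10pt]
\dfrac{\epsilon^2}{m\lfloor N/m\rfloor}\sec^2\dfrac{\pi mT}2+N-m,&m<N.
\end{cases}
$$

*For fixed $mT$, the factor $\sec^2(\pi mT/2)$ cannot be replaced in either case by a smaller constant valid for all $m$, $N$ and all distributions. This remains true if $N$ is required to be odd.*

The corollary covers the independent uniform jitter of [1]. The factor is at most $4/3$, including in the region where $m$ approaches $N$ from below.

### 2.4 Large perturbations

Some restriction on $\tau$ is necessary in Theorems 4 and 6.

**Theorem 7.** *Let $4\mid m$, $0<\tau<1$ and $c=\cos(\theta/2)$. For $\boldsymbol\delta=(T,T,0,0,T,T,0,0,\dots)$,*

$$
\Phi_{m,m}(\boldsymbol\delta)=\frac{2(1-c+c^2)}{1+c}\,\sec^2\frac\theta2 .
$$

*This exceeds $\sec^2(\theta/2)$ exactly when $\tau>2/3$. For each such $\tau$, we also have $\Phi_{m,m\pm1}(\boldsymbol\delta)>\sec^2(\theta/2)$ for all sufficiently large $m$ divisible by $4$.*

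The determinant has no such change of extremizer.

**Corollary 2.** *For $0<\tau<1$ and $\boldsymbol\delta\in[0,T]^m$, we have $\det\mathbf G\ge\cos^m(\theta/2)$. Equality holds only for the alternating perturbations.*

## 3 Numerical Comparison

Lemma 1 gives $\Phi\le(1-\sin\theta)^{-1}$. This can be improved by using that the eigenvalues of $\mathbf G$ have mean $1$. Bounding $1/\lambda$ by its chord on $[(1-\rho)^2,(1+\rho)^2]$ gives

$$
\Phi\le\frac{1+2\rho^2}{(1-\rho^2)^2}=1+\theta^2+O(\theta^3).
\tag{6}
$$

The sharp bound is $1+\theta^2/4+O(\theta^4)$. The table evaluates these formulas at $m=N=41$, a size used in [1].

| $\tau$ | Bound (2) | $(1-\sin\theta)^{-1}$ | Bound (6) | $\sec^2(\theta/2)$ |
|---|---|---|---|---|
| $0.01$ | $1.795$ | $1.032$ | $1.0010$ | $1.00025$ |
| $0.1$ | not applicable | $1.447$ | $1.120$ | $1.025$ |
| $1/4$ | not applicable | $3.414$ | $2.280$ | $1.172$ |
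| $1/3$ | not applicable | $7.464$ | $5.043$ | $1.333$ |

By Theorem 4, the last column exceeds the true maximum by about $1\%$ at most.

## 4 Conclusions

For jitter of width $\tau\le1/3$, the largest noise amplification at the interpolation threshold is $\sec^2(\pi\tau/2)$. It is attained for even $m$ and approached for large odd $m$. The same constant governs the worst case whenever $m\to\infty$ and $m/N\to1$.

The largest width up to which this bound holds for all $m=N$ lies in $[1/3,2/3]$, and we have not determined it. We also do not claim that Theorem 6 is sharp when $m/N$ stays away from $1$.

## Appendix A Proof of Main Theorems

### A.1 Proof of Theorem 4

By Proposition 1, every maximizer is a two-level perturbation. For these, Proposition 3 and (4) give

$$
0.006\,\theta^2\,\frac{\nu(\mathbf s)}m\le\Delta(\mathbf s)\le0.4\,\theta^2\,\frac{\nu(\mathbf s)}m .
$$

Thus $\Delta\ge0$, with equality exactly when $\nu=0$. If $m$ is odd, every pattern has $\nu\ge1$, and $s_l=(-1)^l$, $1\le l\le m$, has $\nu=1$. This proves all the assertions. ∎

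### A.2 Proof of Theorem 5

The node sets with one defect are rotations and reflections of each other, so they have the same value of $\Phi$. By Proposition 1 and parity, it suffices to show that their deficit is smaller than that of every pattern with $\nu\ge3$.

Let $m=3$. Proposition 3 and (4) bound the one-defect deficit by $0.325\,\theta^2/3$. A pattern with $\nu=3$ is constant, so it has $\langle v^2\rangle=1$ and deficit at least $0.17\,\theta^2$.

Now let $m\ge5$. For $s_l=(-1)^l$, a geometric sum gives $\mu_p=1/(m^2\sin^2(\pi v_p/2))$. The function $v^2/\sin^2(\pi v/2)$ is a power series in $v^2$ with nonnegative coefficients. It is therefore convex in $v^2$, and

$$
\frac{v^2}{\sin^2(\pi v/2)}\le\frac4{\pi^2}+\Big(1-\frac4{\pi^2}\Big)v^2\qquad(0<v\le1).
$$

Since

$$
\frac1m\sum_pv_p^2=\frac13+\frac2{3m^2}\le0.36,
$$

we get $\langle v^2\rangle\le0.62/m$. The one-defect deficit is thus at most $0.325\cdot0.62\,\theta^2/m=0.2015\,\theta^2/m$.

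If $\nu\ge3$, then Proposition 3 and (4) give

$$
\Delta\ge0.17\cdot\frac{12}{\pi^2}\cdot\frac{\theta^2}m>0.206\,\frac{\theta^2}m . \qquad ∎
$$

### A.3 Proof of Theorem 6

**Step 1: Upper bound for $m\ge N$.** For $n\le m$, let $\mathbf H_n=\mathbf A^*\mathbf A$ be formed with $n$ consecutive frequencies. This matrix is Toeplitz and positive definite. For $n<m$, it is both the leading and the trailing principal submatrix of order $n$ of $\mathbf H_{n+1}$.

The inverse of a principal submatrix is dominated by the corresponding block of the inverse. Hence

$$
(\mathbf H_n^{-1})_{kk}\le\min\big\{(\mathbf H_{n+1}^{-1})_{kk},\,(\mathbf H_{n+1}^{-1})_{k+1,k+1}\big\}.
$$

Let $k_0$ index a largest diagonal entry of $\mathbf H_{n+1}^{-1}$. Use the first bound for $k<k_0$ and the second for $k\ge k_0$. The sum omits exactly that largest entry, so

$$
\operatorname{tr}\mathbf H_n^{-1}\le\frac n{n+1}\operatorname{tr}\mathbf H_{n+1}^{-1}.
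$$

Iteration gives $\Phi_{m,N}\le(N/m)\Phi$, and Theorem 4 applies.

**Step 2: Upper bound for $m<N$.** Put $a=\lfloor N/m\rfloor$, and take $a$ disjoint blocks of $m$ consecutive columns of $\mathbf A$. Then $\mathbf A\mathbf A^*\succeq\mathbf X_1+\dots+\mathbf X_a$, where each $\mathbf X_i$ is unitarily similar to $\mathbf V\mathbf V^*$. Convexity of $\mathbf X\mapsto\operatorname{tr}\mathbf X^{-1}$ gives

$$
\Phi_{m,N}\le a^{-2}\sum_i\operatorname{tr}\mathbf X_i^{-1}=\Phi/a .
$$

**Step 3: Lower bound.** Let $d=|m-N|$. Up to unitary factors, $\mathbf A$ arises from $\mathbf V$ by deleting or adding $d$ columns. By interlacing, for $i\le m-d$, the $i$-th smallest positive singular value of $\mathbf A$ is at most the $(i+d)$-th smallest singular value of $\mathbf V$. Therefore, for every $\tau<1$,

$$
\Phi_{m,N}(\boldsymbol\delta)\ge\Phi(\boldsymbol\delta)-\frac{|m-N|}{m\,\lambda_{\min}(\mathbf G)} .
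\tag{7}
$$

If $d\ge m$, the right side is nonpositive and (7) is immediate.

For $\tau\le1/3$, Lemma 1 gives $\lambda_{\min}(\mathbf G)\ge1-\sqrt3/2>1/8$. Theorem 4 gives $W_{m,m}\ge\sec^2(\theta/2)-1/m$, because $0.4\,\theta^2\sec^2(\theta/2)<1$. Inserting these bounds in (7) completes the proof. ∎

### A.4 Proof of Theorem 7

First let $m=4$. Then $\mu_1=\mu_3=1/2$, so $\langle g\rangle=g(1/2)$. Direct calculation gives

$$
1+g_1(1/2)=\frac{1+c^3}{2c^2},\qquad g_2(1/2)=\log\frac{1+c}{2c}.
$$

Since the spectrum of $\mathbf K$ is symmetric, the numbers $u_i$ are of the form $u',u',u'',u''$. By (5),

$$
\cos^2\frac\theta2\,\Phi=\frac{(u'+u'')/2}{u'u''}
=\big(1+g_1(1/2)\big)e^{-2g_2(1/2)}=\frac{2(1-c+c^2)}{1+c}.
$$

This exceeds $1$ exactly when $(2c-1)(c-1)>0$, that is, when $\tau>2/3$.

Now let $m=4k$. The node set is invariant under translation by $1/k$. Hence an entry of $\mathbf V^*\mathbf V$ vanishes unless its two frequencies differ by a multiple of $k$. Grouping the frequencies accordingly shows that $\mathbf V^*\mathbf V/m$ is a direct sum of $k$ copies of the corresponding matrix for $m=4$ with the same $\tau$. Thus $\Phi$ and $\lambda_{\min}(\mathbf G)$ do not depend on $k$. The last assertion follows from (7). ∎

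## Appendix B Proof of Corollaries and Propositions

### B.1 Proof of Proposition 1

**Step 1: The second derivative.** Put $x_l=\pi t_l$. The cardinal functions are

$$
\ell_i(x)=\prod_{l\ne i}\frac{\sin(x-x_l)}{\sin(x_i-x_l)} .
$$

Their coefficient vectors in the system $e^{2\mathrm ikx}$, with $k$ running over the centered frequencies, are the columns of $\mathbf V^{-1}$. Hence their Gram matrix in $L^2([0,\pi],\mathrm dx/\pi)$ is $\mathbf M=(\mathbf V\mathbf V^*)^{-1}$, and $\Phi=\operatorname{tr}\mathbf M$.

Fix $j$ and move $x_j$ to a nearby point $y$. The new cardinal functions are $\ell_j/\ell_j(y)$ and $\ell_i-h_i(y)\ell_j$ for $i\ne j$, where $h_i=\ell_i/\ell_j$. Thus

$$
\Phi(y)=\frac{M_{jj}}{\ell_j(y)^2}+\sum_{i\ne j}\big(M_{ii}-2M_{ij}h_i(y)+M_{jj}h_i(y)^2\big).
$$

Set $y_i=x_i-x_j$ and $\gamma_i=h_i'(x_j)$. The function $h_i(y)$ is a constant multiple of $\sin(y-x_j)/\sin(y-x_i)$. It follows that $h_i(x_j)=0$ and $h_i''(x_j)=2\gamma_i\cot y_i$. Also,

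$$
\ell_j(x_j)=1,\qquad(\log\ell_j)''(x_j)=-\sum_{i\ne j}\csc^2y_i .
$$

With $b_i=M_{ij}/M_{jj}$, we obtain

$$
\begin{aligned}
\frac{\Phi''(x_j)}{2M_{jj}}
&=2\ell_j'(x_j)^2+\sum_{i\ne j}\big(\csc^2y_i+\gamma_i^2-2b_i\gamma_i\cot y_i\big)\\
&\ge\sum_{i\ne j}\csc^2y_i-\sum_{i\ne j}b_i^2\cot^2y_i .
\end{aligned}
\tag{8}
$$

**Step 2: The coefficients $b_i$.** Let $\mathbf b$ have entries $b_i$ for $i\ne j$, and zero in position $j$. Let $\mathbf e_j$ be the $j$-th coordinate vector. Since $\mathbf G(\mathbf e_j+\mathbf b)$ is a multiple of $\mathbf e_j$, we have

$$
\kappa:=\mathbf b^{\mathsf T}\mathbf G\mathbf b=-\mathbf b^{\mathsf T}\mathbf G\mathbf e_j .
$$

By Lemma 1, $\mathbf G-\lambda_0\mathbf I\succeq0$ with $\lambda_0=1-\sqrt3/2$. Apply the Cauchy–Schwarz inequality for this form to $\mathbf e_j$ and $\mathbf b$. Since $G_{jj}=1$, it gives

$$
\kappa^2\le(1-\lambda_0)(\kappa-\lambda_0\|\mathbf b\|^2).
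$$

Consequently,

$$
\|\mathbf b\|^2\le\frac1{\lambda_0}\Big(\kappa-\frac{\kappa^2}{1-\lambda_0}\Big)
\le\frac{1-\lambda_0}{4\lambda_0}=\frac{3+2\sqrt3}4<1.62 .
\tag{9}
$$

**Step 3: The distances.** For integers $k\ne0$, put $d_k=|k+m(\delta_{j+k}-\delta_j)|$. Then

$$
|k|-\tfrac13\le d_k\le|k|+\tfrac13 .
$$

The minimum $d_*$ of these numbers is attained at $k=1$ or $k=-1$, and $d_*\ge2/3$. Therefore

$$
\begin{aligned}
\sum_{k\ne0}d_k^{-2}
&\ge d_*^{-2}+\frac9{16}+2\sum_{k\ge2}\Big(k+\frac13\Big)^{-2}\\
&\ge d_*^{-2}+\frac9{16}+\frac67\ge1.63\,d_*^{-2}.
\end{aligned}
$$

We now use $\csc^2y=\sum_{n\in\mathbb Z}(y-n\pi)^{-2}$. The nonzero multiples of $m$ contribute $1/3$ to $(m/\pi)^2\sum_kd_k^{-2}$. With $Q=(m/(\pi d_*))^2$, this gives

$$
\sum_{i\ne j}\csc^2y_i=\frac{m^2}{\pi^2}\sum_{k\ne0}d_k^{-2}-\frac13\ge1.63\,Q-\frac13 .
$$

For $0<|y|\le\pi/2$, we have $(y\cot y)^2\le y\cot y\le1-y^2/3$. Reducing $y_i$ modulo $\pi$ shows that $\cot^2y_i\le Q-1/3$ for every $i\ne j$. By (8) and (9),

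$$
\frac{\Phi''(x_j)}{2M_{jj}}\ge1.63\,Q-\frac13-1.62\Big(Q-\frac13\Big)>0 .
$$

Strict convexity in each coordinate excludes a maximizer with $0<\delta_j<T$. ∎

### B.2 Proof of Proposition 2

If $j\ne l$ and $s_j=s_l$, then $G_{jl}=0$. Hence conjugation by $\operatorname{diag}(\mathbf s)$ sends $\mathbf K$ to $-\mathbf K$, and the spectrum of $\mathbf K$ is symmetric. Since $\mathbf G\succ0$, this spectrum lies in $(-1,1)$, and

$$
\operatorname{tr}\mathbf G^{-1}=\operatorname{tr}(\mathbf I-\mathbf K^2)^{-1},\qquad
(\det\mathbf G)^2=\det(\mathbf I-\mathbf K^2).
\tag{10}
$$

This proves the first identity in (5).

Let $n_d$ count the indices $l$ with $s_l=-1$ and $s_{l+d}=1$. Since $l\mapsto l+d$ is a permutation, equally many indices have $s_l=1$ and $s_{l+d}=-1$. By (3),

$$
n_d=\frac m4\sum_p\mu_p\Big(1-\cos\frac{2\pi pd}m\Big).
\tag{11}
$$

Each unordered pair of nodes with opposite signs is counted once by some $n_d$, $0\le d<m$. Their difference is $(d+\tau)/m$ modulo $1$.

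**The arithmetic mean.** We have $\operatorname{tr}\mathbf K^2=2\sum_dn_dw_d$, where

$$
w_d=\Big|\frac1m\sum_{k=0}^{m-1}e^{2\pi\mathrm ik(d+\tau)/m}\Big|^2 .
$$

Expanding the square and summing over $d$ gives

$$
\begin{aligned}
\sum_{d=0}^{m-1}w_d\cos\frac{2\pi pd}m
&=\Big(1-\frac pm\Big)\cos\frac{2\theta p}m+\frac pm\cos\frac{2\theta(m-p)}m\\
&=\cos\theta\cos\theta v_p+v_p\sin\theta\sin\theta v_p .
\end{aligned}
$$

In particular, $\sum_dw_d=1$. Together with (11), this yields

$$
\frac1m\operatorname{tr}\mathbf K^2=\sin^2\frac\theta2-\cos^2\frac\theta2\,\langle g_1\rangle ,
$$

which is the second identity in (5).

**The geometric mean.** The Vandermonde formula gives

$$
\det\mathbf G=m^{-m}\prod_{j<l}4\sin^2\pi(t_j-t_l).
\tag{12}
$$

Keep $\mathbf s$ fixed and vary $\theta$. Only pairs with opposite signs move relative to each other, so

$$
\frac{\mathrm d}{\mathrm d\theta}\log\det\mathbf G=\frac2m\sum_{d=0}^{m-1}n_d\cot\frac{\pi d+\theta}m .
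$$

We use the identity

$$
\frac1m\sum_{d=0}^{m-1}\cos\frac{2\pi pd}m\,\cot\frac{\pi d+\theta}m=\frac{\cos\theta v_p}{\sin\theta}.
$$

To verify it, take $\operatorname{Im}\theta>0$ and insert $\cot y=-\mathrm i(1+2\sum_{n\ge1}e^{2\mathrm iny})$. With $e^{2\pi\mathrm ipd/m}$ in place of the cosine, the left side equals $e^{\mathrm i\theta(1-2p/m)}/\sin\theta$ for $0<p<m$, and $\cot\theta$ for $p=0$. Continue analytically to $0<\theta<\pi$ and take real parts.

By (10) and (11), it follows that

$$
\frac{\mathrm d}{\mathrm d\theta}\,\frac1m\sum_i\log u_i
=\Big\langle\frac{\cos\theta-\cos\theta v}{\sin\theta}\Big\rangle+\tan\frac\theta2
=\Big\langle\frac{1-\cos\theta v}{\sin\theta}\Big\rangle .
$$

All $u_i$ equal $1$ at $\theta=0$. Integration proves the third identity. ∎

### B.3 Proof of Proposition 3

We treat the two ranges $\theta\le\theta_0$ together, with the following constants.

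| $\theta_0$ | upper bound for $\theta_0^2$ | $u_0$ | $\Lambda$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|
| $\pi/3$ | $1.097$ | $1/3$ | $3.1$ | $0.304$ | $1/12$ |
| $\pi/4$ | $0.617$ | $2-\sqrt2$ | $2.5$ | $0.279$ | $0.074$ |

For $\theta\le\theta_0$, monotonicity gives

$$
\frac{2\cos^2\theta}{1+\cos\theta}\ge u_0,\qquad
\frac{\tan^2(\theta/2)}{\theta^2}\le\alpha,\qquad
\frac1{8(1+\cos\theta)}\le\beta .
$$

Lemma 1 and the symmetry of the spectrum give $\|\mathbf K\|\le\sin\theta$. Hence $u_i\ge u_0$ for all $i$.

**Step 1: A scalar inequality.** Let

$$
\chi(u)=\Lambda(u-1-\log u)-\frac{(u-1)^2}{u},
\qquad\text{so that}\qquad
\chi'(u)=\frac{(u-1)\big((\Lambda-1)u-1\big)}{u^2}.
$$

The function $\chi$ increases up to $1/(\Lambda-1)$, decreases to $\chi(1)=0$, and then increases. In the two cases, $\chi(u_0)>1.339-1.334>0$ and $\chi(u_0)>0.301-0.293>0$. Thus $\chi\ge0$ on $[u_0,\infty)$.

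Since $1/u=2-u+(u-1)^2/u$, we obtain

$$
1-(u-1)\le\frac1u\le1+(\Lambda-1)(u-1)-\Lambda\log u\qquad(u\ge u_0).
$$

Averaging over the $u_i$ and using (5) gives

$$
\big\langle\Lambda g_2-(\Lambda-1)g_1\big\rangle\le\Delta(\mathbf s)\le\langle g_1\rangle .
\tag{13}
$$

**Step 2: Bounds for $g_1$ and $g_2$.** Differentiating the numerator of $g_1$ with respect to $\theta$ shows that

$$
g_1(v)=\frac1{1+\cos\theta}\int_0^\theta\big[v^2+(1-v^2)(1-\cos\varphi v)\big]\sin\varphi\,\mathrm d\varphi .
$$

The first term integrates to $v^2\tan^2(\theta/2)$. In the second, use $1-\cos\varphi v\le\varphi^2v^2/2$ and $\sin\varphi\le\varphi$. This gives

$$
g_1(v)\le\theta^2v^2\big[\alpha+\beta(1-v^2)\theta^2\big].
\tag{14}
$$

For $0<\varphi\le\pi/3$, the Taylor series of the cosine and the cosecant give

$$
\frac{1-\cos\varphi v}{\sin\varphi}
\ge\frac{\varphi v^2}2\Big(1-\frac{\varphi^2v^2}{12}\Big)\Big(1+\frac{\varphi^2}6\Big)
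\ge\frac{\varphi v^2}2\Big(1+\frac{(1-v^2)\varphi^2}6\Big).
$$

Hence

$$
g_2(v)\ge\theta^2v^2\Big[\frac14+\frac{(1-v^2)\theta^2}{48}\Big].
\tag{15}
$$

**Step 3: Conclusion.** In both cases $(\Lambda-1)\beta>\Lambda/48$. By (14) and (15),

$$
\Lambda g_2-(\Lambda-1)g_1\ge\theta^2v^2\Big[\frac\Lambda4-(\Lambda-1)\alpha-\theta_0^2\Big((\Lambda-1)\beta-\frac\Lambda{48}\Big)\Big].
$$

The bracket exceeds $0.1366-0.1212>0.015$ in the first case, and $0.2065-0.0364>0.17$ in the second. Moreover, $\alpha+\beta\theta_0^2$ is less than $0.4$ and $0.325$, respectively. The proposition follows from (13) and (14). ∎

### B.4 Proof of Corollary 1

Condition on $\boldsymbol\delta$, and apply (1) and Theorem 6. For optimality, take $N$ odd and $m=N\pm1$, and let $\boldsymbol\delta$ be a deterministic maximizer. By Theorem 6, $W_{m,N}(\tau)\to\sec^2(\theta/2)$ as $N\to\infty$, while $N/m$ and $\lfloor N/m\rfloor$ tend to $1$ in their respective cases. ∎

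### B.5 Proof of Corollary 2

The nodes never meet when $\tau<1$. By (12), $-\log\det\mathbf G$ is therefore strictly convex in each $\delta_j$, and every minimizer of $\det\mathbf G$ lies in $\{0,T\}^m$. For such a point, (5) and (10) give

$$
\det\mathbf G=\cos^m(\theta/2)\,e^{m\langle g_2\rangle/2}.
$$

We have $g_2(0)=0$ and $g_2(v)>0$ for $0<v\le1$. Thus $\langle g_2\rangle\ge0$, with equality exactly when $\langle v^2\rangle=0$. By (4), this means that $\mathbf s$ is alternating. ∎
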